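# ANTITHETIC COUPLING OF SLOWLY MIXING GIBBS SAMPLER CHAINS

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Two Gibbs sampler chains driven by antithetic random numbers estimate the mean of a monotone function under an attractive target at least as well as one chain of double length. We ask whether the gain survives when the chains mix slowly. The answer involves the ratio of a static quantity, the susceptibility $\chi$, to the autocorrelation time $\tau$. For attractive targets with sub-Gaussian conditionals and monotone functions, the fraction of variance saved is at least of order $\chi/\tau$, up to a logarithm. If the components take finitely many values and the conditionals satisfy a local asymmetry condition, it is also at most of the order of a power of $\chi/\tau$. The constants depend only on the one-dimensional conditionals. The gain therefore persists for the mean height of a uniformly convex random surface, although $\tau$ diverges. For the magnetization of the planar Ising model augmented with asymmetric missing data, it persists above the critical temperature, vanishes polynomially at it, and vanishes exponentially below it.

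KEYWORDS: Antithetic Monte Carlo; Attractive models; Critical slowing down; Hypercontractivity; Markov Chain Monte Carlo; Variance reduction.

## 1 INTRODUCTION

The Gibbs sampler estimates the expectation of a function $f$ under a density $\pi$ by averaging $f$ along a simulated trajectory. Frigessi, Gåsemyr & Rue (1999), henceforth FGR, proposed to run two trajectories $\boldsymbol X^t$ and $\boldsymbol Y^t$, the second using $1-U^t$ whenever the first uses the uniform variate $U^t$. The estimators to be compared at equal cost are

$$\hat{\hat f}=\frac1{2T}\sum_{t=1}^T\big(f(\boldsymbol X^t)+f(\boldsymbol Y^t)\big),\qquad \hat f=\frac1{2T}\sum_{t=1}^{2T}f(\boldsymbol X^t).$$

For attractive $\pi$ and monotone $f$, FGR prove that the first has no larger variance than the second. Their theorem does not say how much is gained.

Variance reduction matters most when the chain is slow. From a heuristic calculation and an autoregressive example, FGR suggest that the gain is nearly unaffected by the speed of mixing. In this paper we determine, for a large class of attractive targets, when this is true.

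Let $s$ be the fraction of asymptotic variance saved by the coupling, and let $\tau$ be the integrated autocorrelation time of $f$, counted in sweeps. We find that $\tau$ has to be compared with the susceptibility

$$\chi=\frac{\sum_i \mathrm{Cov}_\pi(f,X_i)^2}{\mathrm{Var}_\pi(f)}.\tag{1}$$

Suppose that $\pi$ is attractive, $f$ is monotone, the components take finitely many values, and no antithetic update has maximal correlation one. Our main result is that then

$$\frac{r}{4\log(e/r)}\ \le\ s\ \le\ (Cr)^{\vartheta},\qquad r=\frac{\chi}{K^2\tau}.\tag{2}$$

The positive constants $K$, $C$ and $\vartheta$ are explicit and depend only on the one-dimensional conditionals, not on the dimension. Thus the performance of the coupled pair is controlled from both sides by quantities belonging to a single chain. No knowledge of the joint stationary law is needed.

Section 2 fixes the notation. In Section 3 we give the lower bound, which also covers continuous targets with sub-Gaussian conditionals. Section 4 gives the upper bound and extends it to every coupling that updates the same component in both chains.

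In Section 5 we apply the bounds to two slowly mixing models, with opposite outcomes. For a random surface the suggestion of FGR is correct. For the Ising model, where FGR found an infinite variance reduction factor, adding one asymmetric auxiliary variable per site makes the factor tend to one at and below the critical temperature. Section 6 discusses related work, and the proofs are in the Appendix.

## 2 THE ALGORITHM AND THE SAVING

Let $\Omega=S^n$, where $S$ is either $\mathbb R$ or a finite set of at least two integers. Let $\pi$ be a strictly positive density on $\Omega$ with finite second moments. The map $\boldsymbol\Phi(\boldsymbol x,i,u)$ replaces $x_i$ by $\inf\{a:\pi(X_i\le a\mid\boldsymbol x_{-i})\ge u\}$ and keeps the other components. The coupled chains are

$$\boldsymbol X^t=\boldsymbol\Phi(\boldsymbol X^{t-1},I^t,U^t),\qquad \boldsymbol Y^t=\boldsymbol\Phi(\boldsymbol Y^{t-1},I^t,1-U^t).\tag{3}$$

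Here $\boldsymbol X^0$ and $\boldsymbol Y^0$ are independent and $\pi$-distributed, and the $U^t$ are i.i.d. uniform on $(0,1)$. The scan $\boldsymbol I=(I^1,\dots,I^T)$ is either random (i.i.d. uniform) or a raster scan ($I^t\equiv t \bmod n$). Each $\boldsymbol X^t$ has law $\pi$, also conditionally on the scan.

**DEFINITION 1** *The target $\pi$ is attractive if $\pi(X_i\le a\mid\boldsymbol x_{-i})$ is non-increasing in $\boldsymbol x_{-i}$ for all $i$ and $a$. The class $\mathcal F$ consists of the non-constant functions in $L^2(\pi)$ that are non-decreasing in each component.*

For attractive $\pi$, the map $\boldsymbol\Phi$ is non-decreasing in $\boldsymbol x$ and $u$. Throughout, $f$ is non-constant and has mean zero. We write

$$b_i=\mathrm{Cov}_\pi(f,X_i),\qquad F_T=\sum_{t=1}^Tf(\boldsymbol X^t),\qquad F_T'=\sum_{t=1}^Tf(\boldsymbol Y^t),\qquad \tau=\lim_{T\to\infty}\frac{\mathrm{Var}(F_T)}{nT\,\mathrm{Var}_\pi(f)}.$$

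We assume that this limit exists in $(0,\infty)$. This is automatic for finite $S$ (see A.3), and for a random scan with a spectral gap. With $s_T=-\mathrm{Cov}(F_T,F'_T)/\mathrm{Var}(F_T)$ we have

$$\mathrm{Var}(\hat{\hat f})/\mathrm{Var}(\hat f)=1-s_T+o(1).$$

We call any limit point $s$ of $s_T$ the *saving*. Our bounds hold for all limit points. The variance reduction factor is $1/(1-s)$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and let $E_i$ be conditional expectation given $\boldsymbol x_{-i}$. Put $\mathcal L=\sum_i(1-E_i)$ and $\mathcal D(u)=\langle u,\mathcal Lu\rangle$. The random scan has kernel $P=1-\mathcal L/n$. If $\mathcal L$ has a spectral gap, then for this scan $\tau\mathrm{Var}_\pi(f)=2\langle f,\mathcal L^{-1}f\rangle-\mathrm{Var}_\pi(f)/n$. Since $0\le\mathcal L\le n$, it follows for every non-constant $u$ that

$$\frac{\langle f,u\rangle^2}{\mathcal D(u)}\le\langle f,\mathcal L^{-1}f\rangle\le\tau\,\mathrm{Var}_\pi(f)\le\frac{2\,\mathrm{Var}_\pi(f)}{\mathrm{gap}(\mathcal L)}.\tag{4}$$

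## 3 A LOWER BOUND FOR ATTRACTIVE TARGET DENSITIES

Write $U^t=\mathcal N(Z^t)$, where $\mathcal N$ is the standard normal distribution function. The companion chain is then driven by $-Z^t$.

**DEFINITION 2** *Let $Z$ be standard normal, and let $\xi$ be $\Phi_i(\boldsymbol x,i,\mathcal N(Z))$ minus its mean. The conditionals of $\pi$ are sub-Gaussian with scale $K$ if*

$$\mathrm E(\xi\,1_{[Z>z]})\le K\,\mathrm E(Z\,1_{[Z>z]})\qquad\textit{for all } z,\ i \textit{ and } \boldsymbol x.\tag{5}$$

This holds in two common situations.

* If $S$ has diameter $D$, we may take $K=2D$. With $u=\mathcal N(z)$, the left side of (5) is at most $Du(1-u)$, while $\mathrm E(Z1_{[Z>z]})\ge\frac12\min(u,1-u)$.
* If $-\partial_i^2\log\pi\ge K^{-2}$ for all $i$, then $\xi$ is a $K$-Lipschitz function of $Z$ (Caffarelli, 2000). So $KZ-\xi$ is non-decreasing with mean zero, which gives (5).

**THEOREM 1** *Suppose $\pi$ is attractive, its conditionals are sub-Gaussian with scale $K$, and $f\in\mathcal F$. For a random or raster scan, $r=\chi/(K^2\tau)$ satisfies $r\le1$ and*

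$$s\ \ge\ \frac{r}{4\log(e/r)}.$$

The inequality $r\le 1$ is a form of the classical bound of the relaxation time by the susceptibility (Halperin, 1973). Theorem 1 says that whenever this bound is attained up to a constant, the coupling removes a fixed fraction of the variance, however large $\tau$ may be. The reason is that at least a fraction $r$ of the variance of $F_T$ is then linear in the variables $Z^t$.

The logarithm is necessary. Take $n=1$, $\pi$ standard normal, and $f$ the centred indicator of an upper tail of probability $p\to0$. Then $K=\tau=1$, $r\sim2p\log(1/p)$ and $s=p/(1-p)$. Hence $s\sim r/(2\log(e/r))$.

## 4 UPPER BOUNDS FOR DISCRETE TARGETS WITHOUT LOCAL SYMMETRY

In this section $S$ is finite. An upper bound must exclude exact symmetry, since FGR show that $s=1$ for linear functions of the zero-field Ising model at every temperature.

**DEFINITION 3** *Let $\alpha=\min_{i,\boldsymbol x}\pi(x_i\mid\boldsymbol x_{-i})$. Let $\rho$ be the largest correlation between a function of $\Phi_i(\boldsymbol x,i,U)$ and a function of $\Phi_i(\boldsymbol y,i,1-U)$, over all $i$, $\boldsymbol x$ and $\boldsymbol y$. We call $\pi$ locally asymmetric if $\rho<1$.*

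Each of the two updates partitions $(0,1)$ into intervals. They determine a common non-constant function of $U$ exactly when the partitions share an interior endpoint. Local asymmetry therefore means that

$$\pi(X_i\le a\mid\boldsymbol x_{-i})+\pi(X_i\le a'\mid\boldsymbol y_{-i})\neq1$$

for all $i,\boldsymbol x,\boldsymbol y$ and all non-maximal $a,a'\in S$. For binary components with conditional log-odds $\theta_i(\boldsymbol x)$, direct calculation gives

$$\rho=\exp\Big(-\tfrac12\min_{i,\boldsymbol x,\boldsymbol y}|\theta_i(\boldsymbol x)+\theta_i(\boldsymbol y)|\Big).\tag{6}$$

For example, let $\pi(\boldsymbol x)\propto\exp(\delta\sum_{i\sim j}x_ix_j+\sum_ih_ix_i)$ on $\{-1,1\}^n$, as in binary image restoration. On any graph, $\rho\le\exp(-2\min_i\mathrm{dist}(h_i,\delta\mathbb Z))$.

Our first upper bound needs neither attractivity nor monotonicity.

**THEOREM 2** *For finite $S$, any $\pi$ and $f$, and a random or raster scan, $|s_T|\le\rho$ for every $T$.*

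The variance reduction factor is thus at most $1/(1-\rho)$. For independent binary components with success probability $p>1/2$ this equals $1/(2-1/p)$, the factor that FGR obtain in their autoregressive example. The next theorem shows how slow mixing pulls the gain below this ceiling.

**THEOREM 3** *Suppose $S$ is finite, $\pi$ is attractive and locally asymmetric, and $f\in\mathcal F$. For a random or raster scan,*

$$s\ \le\ \Big(\frac{16\chi}{\tau}\Big)^{\vartheta},\qquad \vartheta=\frac{1-\rho}{2+\log(1/\alpha)}.$$

When $\chi/\tau$ is small, most of the variance of $F_T$ is produced by rare updates with large consequences. Local asymmetry prevents rare events in one chain from coinciding with rare events in the other, and so little can cancel. Together, Theorems 1 and 3 give (2) and the following criterion.

**COROLLARY 1** *Consider a sequence of attractive targets with a fixed finite $S$, with $\alpha$ and $1-\rho$ bounded away from zero, and functions $f\in\mathcal F$. The variance reduction factor tends to one if and only if $\tau/\chi\to\infty$.*

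The exponent in Theorem 3 has the correct order in $1-\rho$. Take i.i.d. asymmetric binary components with standardized versions $\zeta_i$, a random scan, and

$$f=\tfrac12\prod_i(1+a\zeta_i)-\tfrac12\prod_i(1-a\zeta_i),\qquad a^2=\lambda/n.$$

This function is in $\mathcal F$ for large $n$. A product of $k$ distinct $\zeta_i$ is an eigenfunction of $\mathcal L$ with eigenvalue $k$, and its stationary cross-correlation is $(-\rho)^k$. Put $\Psi(\lambda)=\sum_{k\text{ odd}}\lambda^k/(k\,k!)$. As $n\to\infty$,

$$s\to\Psi(\rho\lambda)/\Psi(\lambda),\qquad \chi/\tau\to\lambda\,\mathrm{Var}(X_1)/(2\Psi(\lambda)).$$

Since $\log\Psi(\lambda)\sim\lambda$, we get $s=(\chi/\tau)^{1-\rho+o(1)}$ as $\lambda\to\infty$.

One might hope to escape Theorem 3 by letting the coupling depend on the current states. In a *same-site coupling*, the chains have independent $\pi$-distributed starts and a common scan. Given the scan and the joint past, each makes an ordinary Gibbs update, with arbitrary dependence between the two updates.

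**PROPOSITION 1** *For finite $S$, attractive $\pi$ and $f\in\mathcal F$, the coupling (3) maximizes $s_T$ among all same-site couplings.*

Hence the bound of Theorem 3 holds for all of them. If $k$ chains are pairwise coupled in this way and compared with one chain of length $kT$, the saving is at most $k-1$ times that bound.

## 5 TWO SLOWLY MIXING MODELS

In this section the scan is random. The letters $c$ and $C$ denote positive constants that may depend on the parameters of the model, but not on the side length $L$.

### 5.1 A Random Surface

Let $\Lambda=\{1,\dots,L\}^d$, fix $x_i=0$ outside $\Lambda$, and put

$$\pi(\boldsymbol x)\propto\exp\Big(-\sum_{i\sim j}W_{ij}(x_i-x_j)\Big),\qquad 1\le W_{ij}''\le\kappa.\tag{7}$$

The sum is over the edges of $\mathbb Z^d$ that meet $\Lambda$. The $W_{ij}$ are twice continuously differentiable and need not be even.

**THEOREM 4** *For the target (7) and $f$ the centred sum of the heights,*

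$$cL^2\le\tau\le CL^2\qquad\textit{and}\qquad s\ge c,$$

*where $c$ and $C$ depend only on $d$ and $\kappa$.*

### 5.2 The Ising Model with Missing Data

Let $\pi_\delta(\boldsymbol x)\propto\exp(\delta\sum_{i\sim j}x_ix_j)$ be the Ising model on an $L\times L$ grid with free boundary and $\delta>0$. Its critical value is $\delta_c=\frac12\log(1+\sqrt2)$. Attach to each site a noisy reading $z_i\in\{-1,1\}$ that has not been observed:

$$\pi(\boldsymbol x,\boldsymbol z)=\pi_\delta(\boldsymbol x)\prod_i\frac{\exp(z_i(Jx_i+h))}{2\cosh(Jx_i+h)},\qquad J>0.\tag{8}$$

The Gibbs sampler updates all $n=2L^2$ variables, and $f$ is the magnetization $M=\sum_ix_i$. The law of $\boldsymbol x$ does not depend on $J$ or $h$. For $h=0$ the absorption argument of FGR applies and gives $s=1$ for every $\delta$ and $L$. For other values of $h$, the saving detects the phase transition.

**THEOREM 5** *Fix $\delta>0$ and $J>0$. For every $h$ outside a finite set, and all large even $L$, the saving for $M$ under (8) satisfies*

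$$\begin{aligned}
c&\le s\le1-c&&\textit{if }\delta<\delta_c,\\
L^{-C}&\le s\le L^{-c}&&\textit{if }\delta=\delta_c,\\
e^{-CL}&\le s\le e^{-cL}&&\textit{if }\delta>\delta_c.
\end{aligned}$$

The critical case shows that an exponential bottleneck is not needed. There $\tau$ is polynomial in $L$, as it is for the surface. The difference is that the surface has $\chi$ of the same order as $\tau$, whereas the critical Ising model has $\chi/\tau=\mathcal O(L^{-1/4})$.

## 6 CONCLUSIONS

For monotone functions of discrete attractive targets with uniformly positive and asymmetric conditionals, antithetic coupling keeps a fixed share of the variance out of the estimator exactly when $\tau$ is comparable to $\chi$. Both quantities refer to the ordinary Gibbs sampler alone.

Other authors have developed the coupling of FGR in different directions. Craiu & Meng (2005) extend the sign of the cross-covariances to $k$ negatively associated chains, and Casarin, Craiu, Frattarolo & Robert (2024) unify many such constructions. Nüsken & Pavliotis (2018) optimize couplings through the Poisson equation. Piponi, Hoffman & Sountsov (2020) obtain cancellation for Hamiltonian Monte Carlo from symmetry and contraction. Farell (2026) bounds the variance ratio of coupled Langevin chains for strongly convex potentials with Lipschitz Hessian, and observes numerically that the gain from centred noise disappears for a mixture with a high barrier. We know of no earlier two-sided bound in terms of the mixing of a single chain.

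Several of our tools are borrowed.

* Lemma 1 is a variant of the correlation inequality of Talagrand (1996); see also Keller, Mossel & Sen (2014) and De, Nadimpalli & Servedio (2020). Chang (2026) uses reverse hypercontractivity for a related purpose.
* The tensorization in Theorem 2 and Lemma 3 goes back to Witsenhausen (1975) and Ahlswede & Gács (1976). Adaptive versions are due to Beigi & Gohari (2015).
* Corollary 1 resembles the noise sensitivity criterion of Benjamini, Kalai & Schramm (1999). What makes such a criterion usable here is that the influences of the updates add up to the static covariances $b_i$; see (10) and (14).
* Proposition 1 is the usual rearrangement argument. Compare Sixta & Rosenthal (2026) for common random numbers.
* Our estimate of $\tau$ at criticality adapts the spectral gap argument of Masaoka, Soejima & Watanabe (2025), which builds on Gosset & Huang (2016) and Anshu, Arad & Vidick (2016).

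Our upper bounds do not cover continuous targets, where a single antithetic update always has maximal correlation one. Whether an analogue of Theorem 3 holds for them remains open.

## REFERENCES

AHLSWEDE, R. & GÁCS, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator, *Annals of Probability* 4: 925–939.

ANSHU, A., ARAD, I. & VIDICK, T. (2016). Simple proof of the detectability lemma and spectral gap amplification, *Physical Review B* 93: 205142.

ASCOLANI, F., LAVENANT, H. & ZANELLA, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.

BAUERSCHMIDT, R. & DAGALLIER, B. (2024). Log-Sobolev inequality for near critical Ising models, *Communications on Pure and Applied Mathematics* 77: 2568–2576.

BEIGI, S. & GOHARI, A. (2015). Monotone measures for non-local correlations, *IEEE Transactions on Information Theory* 61: 5185–5208.

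BENJAMINI, I., KALAI, G. & SCHRAMM, O. (1999). Noise sensitivity of Boolean functions and applications to percolation, *Publications Mathématiques de l'IHÉS* 90: 5–43.

BORELL, C. (1982). Positivity improving operators and hypercontractivity, *Mathematische Zeitschrift* 180: 225–234.

CAFFARELLI, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities, *Communications in Mathematical Physics* 214: 547–563.

CASARIN, R., CRAIU, R. V., FRATTAROLO, L. & ROBERT, C. P. (2024). Living on the edge: an unified approach to antithetic sampling, *Statistical Science* 39: 115–136.

CESI, F., GUADAGNI, G., MARTINELLI, F. & SCHONMANN, R. H. (1996). On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point, *Journal of Statistical Physics* 85: 55–102.

CHANG, F. (2026). A spectral correlation inequality for increasing Boolean functions, arXiv:2606.08958.

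CHELKAK, D., HONGLER, C. & IZYUROV, K. (2015). Conformal invariance of spin correlations in the planar Ising model, *Annals of Mathematics* 181: 1087–1138.

CRAIU, R. V. & MENG, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo, *Annals of Statistics* 33: 661–697.

DE, A., NADIMPALLI, S. & SERVEDIO, R. A. (2020). Quantitative correlation inequalities via semigroup interpolation, arXiv:2012.12216.

DUMINIL-COPIN, H., HONGLER, C. & NOLIN, P. (2011). Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model, *Communications on Pure and Applied Mathematics* 64: 1165–1198.

FARELL, R. (2026). How should parallel Langevin chains share noise?, arXiv:2611.19784.

FRIGESSI, A., GÅSEMYR, J. & RUE, H. (1999). Antithetic coupling of two Gibbs sampler chains, Preprint Statistics 13/1999, NTNU. Published in *Annals of Statistics* 28 (2000): 1128–1149.

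GOSSET, D. & HUANG, Y. (2016). Correlation length versus gap in frustration-free systems, *Physical Review Letters* 116: 097202.

HALPERIN, B. I. (1973). Rigorous inequalities for the spin-relaxation function in the kinetic Ising model, *Physical Review B* 8: 4437.

KELLER, N., MOSSEL, E. & SEN, A. (2014). Geometric influences II: correlation inequalities and noise sensitivity, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50: 1121–1139.

LUBETZKY, E. & SLY, A. (2012). Critical Ising on the square lattice mixes in polynomial time, *Communications in Mathematical Physics* 313: 815–836.

MASAOKA, R., SOEJIMA, T. & WATANABE, H. (2025). Rigorous lower bound of the dynamical critical exponent of the Ising model, arXiv:2502.09908.

NÜSKEN, N. & PAVLIOTIS, G. A. (2018). Constructing sampling schemes via coupling: Markov semigroups and optimal transport, arXiv:1806.11026.

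PIPONI, D., HOFFMAN, M. D. & SOUNTSOV, P. (2020). Hamiltonian Monte Carlo swindles, arXiv:2001.05033.

ROTHAUS, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, *Journal of Functional Analysis* 64: 296–313.

SIXTA, S. & ROSENTHAL, J. S. (2026). Common random number simulation as the optimal coordinatewise coupling for iterated random functions, arXiv:2611.01787.

TALAGRAND, M. (1996). How much are increasing sets positively correlated?, *Combinatorica* 16: 243–258.

WITSENHAUSEN, H. S. (1975). On sequences of pairs of dependent random variables, *SIAM Journal on Applied Mathematics* 28: 100–113.

## A PROOFS

### A.1 Proof of Theorem 1

We need two lemmas. The first bounds the antithetic covariance of a monotone function by its linear part.

**LEMMA 1** *Let $\boldsymbol Z$ be standard normal in $\mathbb R^T$ and independent of $\boldsymbol I$. Let $G(\boldsymbol I,\boldsymbol z)$ be non-decreasing in $\boldsymbol z$, with $\mathrm E(G\mid\boldsymbol I)=0$ and $\mathrm E(G^2)\le1$. Put $w=\mathrm E\sum_t\mathrm E(GZ^t\mid\boldsymbol I)^2$. Then $w\le1$ and*

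$$-\mathrm E\big(G(\boldsymbol I,\boldsymbol Z)\,G(\boldsymbol I,-\boldsymbol Z)\big)\ge\frac{w}{4\log(e/w)}.$$

PROOF OF LEMMA 1 For fixed $\boldsymbol I$, expand $G=\sum_{k\ge1}G_k$ by Hermite degree. Put $w_k=\mathrm E(G_k^2)$ and $H(y)=\sum_kw_ky^k$. Then $\sum_kw_k\le1$ and $w_1=w$, and we must bound $-H(-1)$ from below.

For $0<\lambda<1$, Mehler's formula shows that $\sum_k\lambda^{k/2}G_k$ is smooth and non-decreasing in $\boldsymbol z$. Let $a_t\ge0$ be its derivative in $z^t$, divided by $\sqrt\lambda$. If $\boldsymbol Z'$ is a jointly normal copy of $\boldsymbol Z$ with componentwise correlation $y\in[-1,1]$, then

$$\sum_t\mathrm E\big(a_t(\boldsymbol Z)a_t(\boldsymbol Z')\big)=\sum_kk\,w_k(\lambda y)^{k-1}=H'(\lambda y).\tag{9}$$

In particular $H'\ge0$ on $(-1,1)$.

Now fix $\lambda=1/2$, and let norms refer to $\boldsymbol Z$ for fixed $\boldsymbol I$. Taking $y=0$ and $y=1$ in (9) gives

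$$\mathrm E\sum_t\|a_t\|_1^2=w,\qquad \mathrm E\sum_t\|a_t\|_2^2=\sum_kk2^{1-k}w_k\le1.$$

Let $0<v<1$. The reverse hypercontractive inequality (Borell, 1982) states that $\mathrm E(a(\boldsymbol Z)\tilde a(\boldsymbol Z'))\ge\|a\|_{1-v}\|\tilde a\|_{1-v}$ for non-negative $a,\tilde a$ and correlation $v$. With $\tilde a(\boldsymbol z)=a(-\boldsymbol z)$ it yields

$$H'(-v/2)\ge\mathrm E\sum_t\|a_t\|_{1-v}^2.$$

Put $\eta=(1-v)/(1+v)$. Hölder's inequality gives $\|a_t\|_1\le\|a_t\|_{1-v}^{\eta}\|a_t\|_2^{1-\eta}$. Applying it again, over $t$ and $\boldsymbol I$, gives $w\le H'(-v/2)^\eta$. Therefore

$$-H(-1)\ge\frac12\int_0^1w^{\frac{1+v}{1-v}}\,dv=w\int_0^\infty\frac{w^y}{(2+y)^2}\,dy\ge\frac w4\int_0^\infty(w/e)^y\,dy,$$

where we substituted $y=2v/(1-v)$ and used $(1+y/2)^2\le e^y$. The last integral equals $1/\log(e/w)$. ■

The second lemma identifies the total response to the updates of one component. Let $\xi^t$ be the value drawn by the first chain at step $t$, minus its conditional mean.

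**LEMMA 2** *For every $i$,*

$$\sum_{t\le T:\,I^t=i}\mathrm E(F_T\,\xi^t\mid\boldsymbol I)=Tb_i-\mathrm E(F_TX_i^0\mid\boldsymbol I).\tag{10}$$

PROOF OF LEMMA 2 Fix the scan and a time $t$ with $I^t=i$. Write $\xi^t=X_i^t-m$, where $m$ is the mean of $\pi(\cdot\mid\boldsymbol X_{-i}^{t-1})$.

For $k<t$ we have $\mathrm E(f(\boldsymbol X^k)\xi^t)=0$. For $k\ge t$, the variable $\mathrm E(f(\boldsymbol X^k)\mid\boldsymbol X^{t-1})$ depends only on $\boldsymbol X^{t-1}_{-i}$. Since $\boldsymbol X^{t-1}\sim\pi$, it is orthogonal to $X_i^{t-1}-m$. Hence

$$\mathrm E\big(f(\boldsymbol X^k)\xi^t\big)=\mathrm E\big(f(\boldsymbol X^k)(X_i^t-X_i^{t-1})\big).$$

The sum over $t\le k$ with $I^t=i$ telescopes to $b_i-\mathrm E(f(\boldsymbol X^k)X_i^0)$. Now sum over $k$. ■

PROOF OF THEOREM 1 Put $G=\mathrm E(F_T\mid\boldsymbol I,\boldsymbol Z)/\mathrm{Var}(F_T)^{1/2}$. Since $\boldsymbol\Phi$ and $f$ are monotone, $G$ satisfies the assumptions of Lemma 1. The two chains are independent given $(\boldsymbol I,\boldsymbol Z)$, so

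$$s_T=-\mathrm E\big(G(\boldsymbol I,\boldsymbol Z)G(\boldsymbol I,-\boldsymbol Z)\big).$$

As $w/\log(e/w)$ is increasing, it suffices to show that $\liminf_T w\ge r$.

Let $c_t=\mathrm E(F_TZ^t\mid\boldsymbol I)$. Given the scan and the past, the conditional mean of $F_T$ after step $t$ is a non-decreasing function of $Z^t$. Such a function is, up to a constant, a limit of positive combinations of indicators $1_{[Z^t>z]}$. Hence (5) gives

$$0\le\mathrm E(F_T\xi^t\mid\boldsymbol I)\le Kc_t.$$

By the Cauchy–Schwarz inequality, $\mathrm E(F_TX_i^0)=\mathcal O(\sqrt T)$. Lemma 2 now shows that $b_i\ge0$ and that

$$K\,\mathrm E\sum_{t:\,I^t=i}c_t\ge Tb_i-\mathcal O(\sqrt T).$$

The expected number of terms in this sum is $T/n+\mathcal O(1)$. Using the Cauchy–Schwarz inequality again and summing over $i$, we obtain

$$\mathrm E\sum_tc_t^2\ge nTK^{-2}\sum_ib_i^2-o(T).$$

Division by $\mathrm{Var}(F_T)\sim nT\tau\mathrm{Var}_\pi(f)$ gives $w\ge r-o(1)$. ■

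### A.2 Proof of Theorem 2

Condition on the scan, under which $F_T$ still has mean zero. Write $F_T=\sum_{t=0}^Te_t$, where $e_0=\mathrm E(F_T\mid\boldsymbol X^0)$ and the other $e_t$ are the increments of the martingale $\mathrm E(F_T\mid\boldsymbol X^0,\dots,\boldsymbol X^t)$. Define $e_t'$ in the same way from the second chain.

Given the joint past, each chain makes an ordinary Gibbs update. Both sequences are therefore martingale differences for the joint filtration. Since $e_0$ and $e_0'$ are independent,

$$\mathrm E(F_TF_T')=\sum_{t\ge1}\mathrm E(e_te_t').$$

Given the joint past, $e_t$ and $e'_t$ are centred functions of the two new values. Thus $|\mathrm E(e_te'_t)|\le\frac\rho2\mathrm E(e_t^2+e_t'^2)=\rho\,\mathrm E(e_t^2)$. Sum over $t$ and average over the scan. ■

### A.3 Proof of Theorem 3

The following lemma says that rare events of the two trajectories seldom coincide, whatever the length of the run.

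**LEMMA 3** *Let $p=2/(1+\vartheta)$. Conditionally on the scan, for all $t$ and all non-negative functions $u$ and $v$,*

$$\mathrm E\big(u(\boldsymbol X^0,\dots,\boldsymbol X^t)\,v(\boldsymbol Y^0,\dots,\boldsymbol Y^t)\big)\le\|u\|_p\|v\|_p,$$

*where the norms refer to the law of one trajectory.*

PROOF OF LEMMA 3 Consider first a single update from fixed states, with $u$ and $v$ functions of the two new values. By the definition of $\rho$ and the Cauchy–Schwarz inequality,

$$\mathrm E(uv)\le \mathrm E(u)\mathrm E(v)+\rho\sqrt{\mathrm{Var}(u)\mathrm{Var}(v)}\le N(u)N(v),$$

where $N(u)^2=\|u\|_2^2-(1-\rho)\mathrm{Var}(u)$. We show that $N(u)\le\|u\|_p$.

Let $\mathrm{Ent}(u^2)=\mathrm E(u^2\log(u^2/\|u\|_2^2))$. The function $y\mapsto\log\|u\|_{1/y}$ is convex, with derivative $-\mathrm{Ent}(u^2)/\|u\|_2^2$ at $y=1/2$. Hence

$$\|u\|_p^2\ge\|u\|_2^2\exp\big(-\vartheta\,\mathrm{Ent}(u^2)/\|u\|_2^2\big)\ge\|u\|_2^2-\vartheta\,\mathrm{Ent}(u^2).$$

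With $u_0=u-\mathrm E(u)$, the lemma of Rothaus (1985) states that $\mathrm{Ent}(u^2)\le\mathrm{Ent}(u_0^2)+2\mathrm{Var}(u)$. Each value has probability at least $\alpha$, so $u_0^2\le\mathrm{Var}(u)/\alpha$ and $\mathrm{Ent}(u_0^2)\le\log(1/\alpha)\mathrm{Var}(u)$. Thus $\vartheta\,\mathrm{Ent}(u^2)\le(1-\rho)\mathrm{Var}(u)$, as required.

For trajectories we use induction on $t$. The case $t=0$ follows from independence. For $t\ge1$, condition on the joint past and apply the bound for one update. This replaces $u$ by $\mathrm E(u^p\mid\boldsymbol X^0,\dots,\boldsymbol X^{t-1})^{1/p}$, a function of the first trajectory alone with the same $p$-norm. The same holds for $v$, and the induction hypothesis applies. ■

PROOF OF THEOREM 3 We first approximate $F_T$ by a martingale. The series below converge geometrically, because $\Omega$ is finite and $\pi$ is positive.

*Random scan.* Let $g=\sum_{k\ge0}P^kf$, put $g_i=g$ for all $i$, and define

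$$d_t=g(\boldsymbol X^t)-Pg(\boldsymbol X^{t-1})=g(\boldsymbol X^t)-g(\boldsymbol X^{t-1})+f(\boldsymbol X^{t-1}).\tag{11}$$

*Raster scan.* Let $g_i=f+E_{i+1}f+E_{i+1}E_{i+2}f+\cdots$, with indices modulo $n$, so that $g_i-E_{i+1}g_{i+1}=f$. For $i=I^t$ define

$$d_t=g_i(\boldsymbol X^t)-E_ig_i(\boldsymbol X^{t-1})=(1-E_i)g_i(\boldsymbol X^t).\tag{12}$$

In both cases $F_T-\sum_{t\le T}d_t$ is bounded uniformly in $T$, and

$$\sum_i(1-E_i)g_i=nf.\tag{13}$$

The $d_t$, and their counterparts $d_t'$ for the second chain, are martingale differences for the joint filtration.

Given the scan, the law of $d_t$ depends only on $i=I^t$. Let $A_i$ and $B_i$ be its $L^1$ and $L^2$ norms. Then $\mathrm{Var}(F_T)/T\to n^{-1}\sum_iB_i^2$, that is,

$$\sum_iB_i^2=n^2\tau\,\mathrm{Var}_\pi(f).$$

This is positive by (13), since $B_i\ge\|(1-E_i)g_i\|_2$. So far no monotonicity has been used.

By Lemma 3 and Hölder's inequality, $|\mathrm E(d_td_t'\mid\boldsymbol I)|\le\|d_t\|_p^2\le A_i^{2\vartheta}B_i^{2-2\vartheta}$. Summing over $t$ and applying Hölder's inequality over $i$ gives

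$$|s|\le\frac{\sum_iA_i^{2\vartheta}B_i^{2-2\vartheta}}{\sum_iB_i^2}\le\Big(\frac{\sum_iA_i^2}{n^2\tau\,\mathrm{Var}_\pi(f)}\Big)^{\vartheta}.$$

It remains to show that $\sum_iA_i^2\le16n^2\sum_ib_i^2$.

Take the inner product of (13) with $x_i$. As $E_jx_i=x_i$ for $j\ne i$, we get $\langle(1-E_i)g_i,x_i\rangle=nb_i$. By attractivity each $g_i$ is non-decreasing, and any change in a component has size at least one. Hence, given $I^t=i$,

$$\mathrm E\big|g_i(\boldsymbol X^t)-g_i(\boldsymbol X^{t-1})\big|\le\mathrm E\big((g_i(\boldsymbol X^t)-g_i(\boldsymbol X^{t-1}))(X_i^t-X_i^{t-1})\big)=2nb_i.\tag{14}$$

By Jensen's inequality, also $\|(1-E_i)g_i\|_1\le2nb_i$.

For the raster scan, (12) now gives $A_i\le2nb_i$. For the random scan, (13) gives $\|f\|_1\le2\sum_jb_j$, so that by (11)

$$A_i\le2nb_i+2\sqrt n\,\Big(\sum_jb_j^2\Big)^{1/2}.$$

In both cases $(\sum_iA_i^2)^{1/2}\le4n(\sum_ib_i^2)^{1/2}$. ■

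PROOF OF PROPOSITION 1 Given a same-site coupling, let $\mathcal C_k$ follow it for $k$ steps and use (3), with fresh uniforms, afterwards. Condition on the scan, on both trajectories up to time $k-1$, and on $U^{k+1},\dots,U^T$. Under both $\mathcal C_k$ and $\mathcal C_{k-1}$, the sums $F_T$ and $F_T'$ are then the same non-decreasing functions of the two values drawn at step $k$. Among all joint laws with given marginals, the countermonotone one minimizes the expected product of two such functions. Hence $\mathrm E(F_TF_T')$ is no larger under $\mathcal C_{k-1}$ than under $\mathcal C_k$. Iterate from $k=T$ down to $k=1$. ■

### A.4 Proof of Theorem 4

Let $V=-\log\pi$. Its mixed second derivatives are non-positive, so $\pi$ is attractive. Also $\partial_i^2V\ge1$, so we may take $K=1$. Comparison with the Dirichlet Laplacian shows that the eigenvalues of $\nabla^2V$ lie in $[cL^{-2},4d\kappa]$.

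Ascolani, Lavenant & Zanella (2024) prove that if these eigenvalues lie in $[m_1,m_2]$, one random scan step contracts relative entropy with respect to $\pi$ by the factor $1-m_1/(nm_2)$. Linearizing around $\pi$ gives $\mathrm{gap}(\mathcal L)\ge m_1/(2m_2)$. By (4), $\tau\le CL^2$.

Let $a_i$ be the graph distance from $i$ to the complement of $\Lambda$, and put $u=\sum_ia_i\partial_iV$. Integration by parts gives

$$\mathrm{Cov}_\pi(f,u)=\sum_ia_i\ge cL^{d+1},\qquad\mathrm{Var}_\pi(u)=\mathrm E_\pi(\boldsymbol a^T\nabla^2V\boldsymbol a)\le CL^d.$$

Hence $\mathrm{Var}_\pi(f)\ge cL^{d+2}$. Since $\sum_ib_i=\mathrm{Var}_\pi(f)$, we have $\chi\ge\mathrm{Var}_\pi(f)/L^d\ge cL^2$. Theorem 1 now gives $\tau\ge\chi\ge cL^2$ and $s\ge c$. ■

### A.5 Proof of Theorem 5

We use the following known facts about the Ising model $\pi_\delta$ with free boundary, for large $L$. Here $\lambda_0$ is the spectral gap of its own operator $\mathcal L$.

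1. For $\delta<\delta_c$, $\lambda_0\ge c$ (Bauerschmidt & Dagallier, 2024).
2. For $\delta=\delta_c$, $\lambda_0\ge L^{-C}$ (Lubetzky & Sly, 2012).
3. For $\delta=\delta_c$, $\mathrm E(X_iX_j)\le C(1+|i-j|)^{-1/4}$. Moreover $\mathrm E(X_iX_j)\ge cL^{-1/4}$ when $i$ and $j$ are at distance at least $L/10$ from each other and from the boundary (Duminil-Copin, Hongler & Nolin, 2011; Chelkak, Hongler & Izyurov, 2015).
4. For $\delta>\delta_c$, $\lambda_0\ge e^{-CL}$ and $\pi_\delta(M=0)\le e^{-cL}$ (Cesi, Guadagni, Martinelli & Schonmann, 1996).

The critical case needs one more lemma.

**LEMMA 4** *Let $\pi$ be a positive Markov field with finite $S$ on a bipartite graph of maximal degree $\Delta$. Let $\phi$ and $\psi$ have mean zero and depend on two sets of sites at distance at least $2m+3$, with $\phi\ne0$. Then*

$$\langle\psi,\mathcal L^{-1}\psi\rangle\ge\frac{(2m+1)^2\langle\phi,\psi\rangle^2}{\Delta\,\|\phi\|_2^2}.$$

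PROOF OF LEMMA 4 The projections $E_i$ and $E_j$ commute unless $i$ and $j$ are neighbours. Let $\Pi_0$ and $\Pi_1$ be their products over the two colour classes $\Lambda_0$ and $\Lambda_1$. Then $\Gamma=\Pi_0\Pi_1\Pi_0$ is self-adjoint with spectrum in $[0,1]$. We first show that for every $v$,

$$\mathcal D(\Gamma v)\le\Delta\,\langle v,(1-\Gamma)v\rangle.\tag{15}$$

Put $w=\Pi_1\Pi_0v$ and decompose it orthogonally as $w=\sum_{R\subset\Lambda_0}w_R$, where

$$w_R=\prod_{j\in R}(1-E_j)\prod_{j\in\Lambda_0\setminus R}E_j\,w.$$

Then $\Gamma v=w_\emptyset$, and the sites of $\Lambda_0$ contribute nothing to $\mathcal D(w_\emptyset)$.

Let $i\in\Lambda_1$ have neighbour set $N_i$. The function $\prod_{j\in\Lambda_0\setminus N_i}E_j\,w=\sum_{R\subset N_i}w_R$ is fixed by $E_i$. Hence

$$\|(1-E_i)w_\emptyset\|_2^2\le\sum_{\emptyset\ne R\subset N_i}\|w_R\|_2^2.$$

A non-empty $R$ lies in at most $\Delta$ of the sets $N_i$. Therefore $\mathcal D(w_\emptyset)\le\Delta(\|w\|_2^2-\|w_\emptyset\|_2^2)=\Delta\langle v,(\Gamma-\Gamma^2)v\rangle$, which implies (15).

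Each application of $\Pi_0$ or $\Pi_1$ enlarges the set of sites on which a function depends by at most one step. It acts only through the $E_i$ with $i$ in that set, and these fix $\psi$ until the set reaches the sites of $\psi$. Since $\Gamma^k$ is a product of $2k+1$ such operators,

$$\langle\Gamma^k\phi,\psi\rangle=\langle\phi,\psi\rangle\qquad\text{for }k\le m+1.$$

Let $q$ be the polynomial of degree $m$ defined by

$$q(\cos^2\omega)=\frac{\sin((2m+1)\omega)}{(2m+1)\sin\omega}.$$

It satisfies $q(1)=1$ and $(1-y)q(y)^2\le(2m+1)^{-2}$ on $[0,1]$. For $u=\Gamma q(\Gamma)\phi$ we thus have $\langle u,\psi\rangle=\langle\phi,\psi\rangle$, and (15) gives $\mathcal D(u)\le\Delta\|\phi\|_2^2/(2m+1)^2$. The first inequality in (4) completes the proof. ■

PROOF OF THEOREM 5 *Local constants.* Put

$$h'=\tfrac12\log\frac{\cosh(h+J)}{\cosh(h-J)},$$

a strictly increasing function of $h$. The target (8) is a ferromagnetic Ising model on a bipartite graph of maximal degree five, with field $-h'$ at each $x_i$ and $h$ at each $z_i$. It is therefore attractive, and $\alpha\ge c$.

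The sums of log-odds in (6) have the form $4(h+lJ)$ or $4(k\delta+lJ-h')$, with integers $|k|\le4$ and $|l|\le1$. None of them vanishes if $h$ avoids a finite set. In that case $\rho\le1-c$ uniformly in $L$, and Theorem 2 gives $s\le1-c$.

Write $b_i=\mathrm{Cov}(M,X_i)$ for the grid sites. Since spin correlations are non-negative, $b_i\ge1$, and $\sum_ib_i=\mathrm{Var}(M)$. The covariance of $M$ with $z_i$ lies between $0$ and $b_i$. Hence

$$\chi\ge1,\qquad\frac\chi\tau\le\frac{2L^2\max_ib_i^2}{\langle M,\mathcal L^{-1}M\rangle},\tag{16}$$

where the second bound uses (4).

*Lower bounds.* We claim that $\mathrm{gap}(\mathcal L)\ge c\min(\lambda_0,1)$. For a function $u(\boldsymbol x,\boldsymbol z)$, put $\bar u=\mathrm E(u\mid\boldsymbol x)$ and $u_i=\mathrm E(u\mid\boldsymbol x_{-i},\boldsymbol z_{-i})$. The $z_i$ are independent given $\boldsymbol x$, so the Efron–Stein inequality gives $\mathrm E\,\mathrm{Var}(u\mid\boldsymbol x)\le\mathcal D(u)$.

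The law of $\boldsymbol z_{-i}$ given $\boldsymbol x$ does not involve $x_i$. Hence $\bar u-\mathrm E(\bar u\mid\boldsymbol x_{-i})=\mathrm E(u-u_i\mid\boldsymbol x)$, and

$$\lambda_0\mathrm{Var}(\bar u)\le\sum_i\|u-u_i\|_2^2\le C\,\mathcal D(u).$$

The last step is the Poincaré inequality for the pair $(x_i,z_i)$ given the rest, whose four probabilities are bounded below. Adding the two parts of $\mathrm{Var}(u)$ proves the claim.

By (4) and (16), $\chi/\tau\ge c\min(\lambda_0,1)$. Theorem 1 and facts 1, 2 and 4 give the three lower bounds.

*Upper bound for $\delta>\delta_c$.* Take $u=\mathrm{sign}(M)$ in (4). Since $L$ is even, one update can change $u$ only if $M=0$ before or after it. So $\mathcal D(u)\le L^2\pi_\delta(M=0)$, while $\langle M,u\rangle=\mathrm E|M|\ge1$ for large $L$. By (16) and fact 4, $\chi/\tau\le2L^8e^{-cL}$, and Theorem 3 applies.

*Upper bound for $\delta=\delta_c$.* Choose two squares of side $\lfloor L/5\rfloor$, at distance at least $L/10$ from each other and from the boundary. Let $M_1$ and $M_2$ be their magnetizations. Fact 3 gives

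$$\max_ib_i\le CL^{7/4},\qquad\|M_1\|_2^2\le CL^{15/4},\qquad\langle M_1,M_2\rangle\ge cL^{15/4}.$$

Each $P^kx_j$ is non-decreasing with mean zero, so $\langle x_i,P^kx_j\rangle\ge0$ by the FKG inequality. As $\mathcal L^{-1}=n^{-1}\sum_{k\ge0}P^k$ on centred functions, Lemma 4 with $m$ of order $L$ gives

$$\langle M,\mathcal L^{-1}M\rangle\ge\langle M_2,\mathcal L^{-1}M_2\rangle\ge cL^{2+15/4}.$$

By (16), $\chi/\tau\le CL^{-1/4}$. Theorem 3 completes the proof. ■
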